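# A Statistical Advantage That Only Masking Has: Exponential Lower Bounds for Discrete Diffusion with Fixed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked diffusion has been argued to generalize better than uniform diffusion because it stays on the data support, while uniform noise spreads over all $K^d$ sequences. That argument compares two upper bounds, and for unrestricted learners the two kernels are now known to have the same minimax rates. We prove that the separation is real for learners with fixed features, and that it characterizes masking. We consider data with a known dependence structure and unknown token frequencies. Under masking, a linear model learns such data from $\widetilde{\mathcal O}(dk)$ samples, where $k$ counts the valid tokens per position. Under uniform noise, every kernel machine trained on at most $K^{cd}$ examples loses a factor of almost two in perplexity. Under any tokenwise process other than masking, no frozen representation with a trainable head of subexponential size avoids a constant loss per token. On Markov chains, with nothing known in advance, masking attains the rate $1/n$, while kernel machines for uniform diffusion have learning-curve exponent $\mathcal O(1/\log K)$. All lower bounds are unconditional.

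## 1. Introduction

A discrete diffusion model generates a sequence by undoing a random corruption of its tokens (Austin et al., 2021; Lou et al., 2024). The corruption is a design choice. Replacing tokens by a mask has repeatedly given better language-modeling perplexity than replacing them by random tokens (Lou et al., 2024; Sahoo et al., 2024).

Zhang et al. (2026) proposed a statistical explanation. For sequences of length $d$ over $K$ tokens, their error bound for a tabular score estimator scales with $2^d$ times the size of the data support under masking, and with $K^d$ under uniform noise. They argued that masking benefits from having few valid tokens, and they asked for a comparison with mixed, non-uniform and learned kernels.

Both of their bounds are upper bounds. Blunda et al. (2026) later showed that the two kernels attain the same minimax rate on sparse distributions, and left open whether the observed gap comes from approximation or optimization. In fact, no family of distributions separates unrestricted learners. One can always fit a masked model and then compute the exact uniform scores of the distribution it generates. This leaves the following question:

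*For which learners does the ambient state space really have a cost, and which forward kernels avoid that cost?*

**Our contributions** We answer the question for learners whose features are fixed before the token frequencies are known. Risk means excess held-out score entropy, integrated over time.

● **A characterization of masking**. Under masking, $dK+1$ fixed features give risk $\widetilde{\mathcal O}(dk/n)$ from $n$ samples (Theorem 3.1). Under every other tokenwise process, any frozen backbone with any trainable head, both of size $e^{cd}$, has worst-case risk $\Omega(d)$ (Theorem 3.3).

● **The ambient lower bound**. Under uniform noise, a kernel machine needs $K^{\Omega(d)}$ training examples to bring the risk below $(\log 2-\epsilon)d$ (Theorem 3.4). This holds for every feature map, including the neural tangent kernel of any architecture.

● **Different learning curves on Markov chains**. Masking attains risk $\widetilde{\mathcal O}(dK^3/n)$ on all first-order chains. A kernel machine for uniform diffusion with $N$ examples has worst-case risk at least $cd\,(dN)^{-C/\log K}$ until $N$ reaches $K^{\Omega(d)}$ (Section 4).

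The mechanism is as follows. Under masking, a visible token is always correct. Under any other process, the trust that a token deserves depends on the data distribution: an invalid token, for example, must be noise. A denoiser has to assess the tokens first and combine them afterwards. Fixed features do the combining before the assessment is available.

**Related work** Cho & Wu (2026), Blunda et al. (2026) and Yoon & Chakraborty (2026) obtain minimax rates for discrete diffusion. Wu & Cai (2026) and Kumar & Deb (2026) give sample-complexity bounds for structured distributions. None of these results separates the kernels. Chen & Wang (2026) do prove a separation, in favor of uniform diffusion, but it concerns the number of score queries used in sampling. Montanari & Vu (2025) give conditional hardness results for Gaussian denoising. Amin et al. (2025) attribute the success of masking to its knowledge of where corruption occurred, which is close to the mechanism above.

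Our data are class-based language models (Brown et al., 1992), and our upper bounds use the form of the masked score found by Ou et al. (2025). The lower bounds draw on four older ideas:

- soft covering (Wyner, 1975; Cuff, 2013);
- counting arguments for simultaneous-message protocols (Babai et al., 2003);
- the pattern matrix method (Sherstov, 2011);
- dimension bounds for kernel learning (Kamath et al., 2020).

**Notation**: We write $x^S$ for the coordinates of $x$ in $S$, and $x^{-i}$ for all coordinates but the $i$-th. Logarithms are natural unless a base is shown. The total correlation $\mathrm{TC}(p)$ is the KL divergence of $p$ from the product of its marginals. We set $\binom d{\le r}=\sum_{j\le r}\binom dj$.

## 2. Discrete Diffusion Model

### 2.1. Forward Processes and Score Entropy

Let $X\sim P$ take values in $[K]^d$. Each token evolves independently on a finite set $\Sigma\supseteq[K]$, jumping from $a$ to $b$ at rate $Q_t(b,a)$. Each rate is continuous on $[0,\infty)$, and is either identically zero or positive for all $t>0$.

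Let $W_t(b\mid x)$ be the probability that token $x$ is in state $b$ at time $t$. For $t>0$ it is positive exactly when $b$ is reachable from $x$. We assume that $\mathrm{TV}(W_t(\cdot\mid x),W_t(\cdot\mid x'))\to0$ as $t\to\infty$, for all $x,x'$. The *uniform process* has $\Sigma=[K]$ and rates $1/K$. It keeps a token with probability $\alpha_t=e^{-t}$ and otherwise redraws it uniformly.

Let $p_t$ be the law of the corrupted sequence $X_t$, with marginals $p_t^i$. A *query* $(i,a,b,z)$ consists of a position, two states and a context $z\in\Sigma^{d-1}$. Its true score is $s_t^\star=p_t(a,z)/p_t(b,z)$, where the first argument occupies position $i$. Put $\psi(s,s^\star)=s-s^\star-s^\star\log(s/s^\star)\ge0$, with $\psi(s,0)=s$. The score entropy of a nonnegative score $s$ is

$$
\mathcal L_t(s)=\sum_{i}\sum_{a\ne b}Q_t(b,a)\,p_t^i(b)\,\Psi_{t,i,a,b}(s),\qquad
\Psi_{t,i,a,b}(s)=\mathbb E\big[\psi(s_t,s_t^\star)\mid X_t^i=b\big],\tag{1}
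$$

where both scores are evaluated at $(i,a,b,X_t^{-i})$.

The *risk* is $\mathcal R(s)=\int_0^\infty\mathcal L_t(s)\,\mathrm dt$. This is the estimation error studied by Zhang et al. (2026), taken over all times. It is also the excess negative evidence lower bound, so $e^{\mathcal R/d}$ is the factor lost in the usual perplexity bound. Each of our lower bounds uses only a fixed compact interval of positive times, so early stopping near zero does not affect it.

**Definition 2.1.** A forward process is a *masking process* if, for every $t>0$, each reachable state $b$ is of one of two kinds:

- *revealing*: $W_t(b\mid x)>0$ for exactly one token $x$;
- *blank*: $W_t(b\mid x)$ does not depend on $x$.

The absorbing process is the basic example. The definition excludes uniform and non-uniform replacement, their mixtures with masking, and token-dependent masking rates.

For a masking process, the only scores that depend on the data are those in which $a$ reveals a token $x$ and $b$ is blank. A *denoiser* $\widehat P_i(\cdot\mid X^S)$, where $S$ is the set of revealed positions, sets these scores to $\frac{W_t(a\mid x)}{W_t(b\mid x)}\widehat P_i(x\mid X^S)$. It uses the true values for all other scores.

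**Lemma 2.2.** *Under a masking process, the risk of a denoiser is*

$$
\mathcal R=\sum_{i=1}^d\int_0^1\mathbb E\,\mathrm{KL}\big(P(X^i=\cdot\mid X^S)\,\|\,\widehat P_i(\cdot\mid X^S)\big)\,\mathrm d\alpha,
$$

*where $S$ contains each $j\neq i$ independently with probability $\alpha$.*

The lower bounds of Section 3 compare a learner with the *unigram score* $\bar s_t=p_t^i(a)/p_t^i(b)$, which ignores the context.

**Lemma 2.3.** *For every forward process and $0<\tau<T$,*

$$
\int_\tau^T\mathcal L_t(\bar s)\,\mathrm dt=\mathrm{TC}(p_\tau)-\mathrm{TC}(p_T).
$$

Both identities are standard. Appendix A derives them in the generality needed here.

### 2.2. Sequences with an Unknown Lexicon

Fix a known surjection $\mathrm{cl}:[K]\to[q]$ that sorts tokens into classes, such as parts of speech. A *grammar* $\mu$ is any distribution on $[q]^d$. A *lexicon* $\theta$ gives, for each position $i$ and class $v$, a distribution $\theta_i(\cdot\mid v)$ on the tokens of that class. The data distribution is

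$$
P_{\mu,\theta}(x)=\mu(\mathrm{cl}(x))\prod_{i=1}^d\theta_i\big(x^i\mid\mathrm{cl}(x^i)\big).\tag{2}
$$

We write $G=\mathrm{cl}(X)$. Let $k$ be the largest number of tokens with positive probability at any one position.

### 2.3. Learners with Fixed Features

**Definition 2.4.** A *frozen-feature model of size $N$* computes

$$
s_t(i,a,b,z)=H_t\big(w_t,\ \phi_t(i,a,b,z),\ i,a,b,z\big),\qquad w_t,\ \phi_t(i,a,b,z)\in\{0,1\}^N .
$$

The *architecture* $H$ is any nonnegative function, measurable in $t$ and fixed before the grammar. The *backbone* $\phi$ may depend on the grammar in any way, but not on the lexicon. The *weights* $w$ may depend on everything.

This describes the adaptation of a pretrained network to new token frequencies. The backbone has unlimited computing power. If $H$ is a universal evaluator, then $w_t$ can describe any head that fits in $N$ bits, with any depth and nonlinearity. The head reads both the features and the raw input.

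**Definition 2.5.** A *kernel machine with budget $N$* computes

$$
s_t(i,a,b,z)=\sigma\big(\langle w_t,\phi_t(i,a,b,z)\rangle\big),
$$

where $\phi$ maps into a Hilbert space and the link $\sigma$ is the identity or the exponential. The machine receives $N$ noisy examples, obtained by corrupting prescribed training samples at prescribed times. Samples may be reused. Each $w_t$ lies in the sum of a subspace $\mathcal H_0$ of dimension at most $N$ and the span of the features of all queries at those examples. The map $\phi$, the link, $\mathcal H_0$ and the prescription may depend on the grammar but not on the lexicon.

There is no restriction on the norm of $w_t$ or on how it is chosen. Gradient descent and norm-regularized empirical risk minimization both satisfy the span condition. The definition therefore covers neural tangent kernels (Jacot et al., 2018), all linear models with $N$ features, and the tabular estimator of Zhang et al. (2026) when it is trained on sampled corruptions. In single-epoch training, $N$ is the sample size.

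## 3. Statistical Theory

We first bound the risk under masking (Section 3.1). We then rule out every other forward process (Section 3.2) and determine the cost of uniform noise (Section 3.3).

### 3.1. Generalization Bound

**Theorem 3.1.** *Consider a masking process and $n$ samples from $P_{\mu,\theta}$.*

*(i) If $\mu$ is known, a linear model with $dK+1$ features that do not depend on $\theta$ achieves*

$$
\mathbb E\mathcal R\le\frac{dk\,(2+\log K)}{n}.
$$

*At an additional risk of $1/n$, it is a frozen-feature model of size $\mathcal O(dK\log(n+1))$.*

*(ii) If $\mu$ is unknown, a linear model with at most $dK(q+1)^d$ features that depend on neither $\mu$ nor $\theta$ achieves*

$$
\mathbb E\mathcal R\le\frac{d\,(k+|\mathrm{supp}\,\mu|)(2+\log K)}{n}.
$$

Appendix B contains the proof. The weights are smoothed counts. They suffice because the masked denoiser factors into a grammar term, which reads the context, and a lexicon term, which does not.

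### 3.2. General Forward Processes

The obstruction for other processes can be measured on a single token. Let $\vartheta$ be a random lexicon for one position, with finitely many values and mean $\bar\vartheta$. Draw a uniform class $G_0$ independently of $\vartheta$. Draw a token from $\vartheta(\cdot\mid G_0)$ and corrupt it to $Y$ at time $\tau>0$. Define

$$
I_1=I(G_0;Y\mid\vartheta),\qquad I_0=I(G_0;Y),\qquad\lambda=\max_{\vartheta,x,v}\frac{\vartheta(x\mid v)}{\bar\vartheta(x\mid v)},
$$

where the maximum is over nonzero denominators. The difference $I_1-I_0=I(G_0;\vartheta\mid Y)$ is the value of knowing the lexicon when reading one noisy token.

**Proposition 3.2.** *Suppose that $\log\lambda\le I_0$. For every $\epsilon>0$ there are $c,d_0>0$ with the following property. For $d\ge d_0$ and every architecture of size $N\le e^{cd}$, there is a grammar such that every backbone has a lexicon on which all weights give*

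$$
\mathcal R\ge(I_1-I_0-\epsilon)\,d .
$$

A masking process always has $I_1=I_0$. No other process does.

**Theorem 3.3.** *Let $K\ge3$, and consider any forward process that is not a masking process. There are a partition of the vocabulary into two classes and constants $\gamma,c,d_0>0$ with the following property. For $d\ge d_0$ and every architecture of size $N\le e^{cd}$, there is a grammar such that every backbone has a lexicon on which all weights give $\mathcal R\ge\gamma d$.*

Both results are proved in Appendix C. Together with Theorem 3.1, they give a dichotomy. For fixed $K\ge3$, frozen-feature models of subexponential size attain vanishing risk per token on all families (2) **if and only if** the forward process is a masking process. Any fixed positive amount of random replacement falls on the exponential side.

### 3.3. Uniform Diffusion and the Ambient State Space

For kernel machines under uniform noise, the base of the exponential grows with the vocabulary.

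**Theorem 3.4.** *For every $\epsilon>0$ there are integers $q,h\ge2$ and constants $c,K_0,d_0>0$ with the following property. Let $d\ge d_0$, and let $K\ge K_0$ be a multiple of $qh$. There are a partition into $q$ classes and a grammar such that, under the uniform process, every kernel machine with budget*

$$
N\le K^{cd}
$$

*has $\mathbb E\mathcal R\ge(\log2-\epsilon)\,d$ on some lexicon with $k=K/h$ valid tokens per position.*

The proof is in Appendix D. A table with $dK^{d+1}$ entries represents every score, so the exponent has the right order. On the distributions of Theorem 3.4, the two kernels compare as follows.

| Process | Grammar | Samples and features | Risk |
|---|---|---|---|
| Masking | known | $\widetilde{\mathcal O}(dK)$ | at most $1$ |
| Masking | unknown | $\widetilde{\mathcal O}(dK(q+1)^d)$ | at most $1$ |
| Uniform | known | up to $K^{cd}$ | at least $(\log2-\epsilon)d$ |

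Here $q$ and $c$ do not depend on $K$. The last two rows thus give, as a true separation, the contrast between $2^{\mathcal O(d)}$ and $K^{\Theta(d)}$ that Zhang et al. (2026) anticipated.

*Remark 3.5.* Theorem 3.4 also constrains some fully trained networks. Suppose that the score or log-score is a polynomial of degree $m$ in $p$ parameters. Then it is linear in at most $(p+1)^m$ fixed features, so the lower bound applies unless $m\log(p+1)>cd\log K$.

## 4. Adaptivity to Markov Structure

The hard grammars of Section 3 are random codes, and the classes are known. We now show a separation on first-order Markov chains, the kind of data used in the experiments of Zhang et al. (2026). Transition matrices may vary with position. The features are fixed before the chain, and nothing else is known.

**Theorem 4.1.** *Under a masking process, one linear model with at most $d^3K^3+1$ features achieves $\mathbb E\mathcal R\le dK^3(2+\log K)/n$ on every Markov chain. In the risk bound, $K^3$ may be replaced by the largest support size of a marginal on at most three positions.*

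**Theorem 4.2.** *There are absolute constants $c,C,K_0>0$ with the following property. Let $K\ge K_0$ be even, and let $dN\le K^{(d-13)/16}$. Under the uniform process, every kernel machine with budget $N$ has*

$$
\mathbb E\mathcal R\ge c\,d\,(dN)^{-C/\log K}
$$

*on some Markov chain whose one-token marginals are uniform.*

See Appendix E for the proofs. For large $d$ and $K$, reaching risk $1$ takes a budget of $\mathrm{poly}(d,K)$ under masking and $K^{\Omega(\log d)}$ under uniform noise.

**Masking preserves conditional independence** A visible token screens off everything behind it, so two tokens of context determine the masked denoiser. A token that may have been replaced does not screen in this way. In our example, each constant-factor reduction in risk requires interactions of higher order, at the cost of a further power of $K$.

**Learning the replacement distribution does not help** The hard chains have uniform marginals. Fitting the replacement distribution to the true token frequencies, even position by position, returns the uniform process.

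## 5. Conclusion

Masking has an exponential statistical advantage for learners with fixed features. It is also the only tokenwise corruption under which a frozen representation adapts to every lexicon.

The results have three limits. First, they bound score entropy, and hence the perplexity bound, rather than the total variation error of generated samples. Second, they are asymptotic worst-case statements about the families considered, with unoptimized constants. Third, they do not cover general feature learning. In Section 3, a trainable input embedding could compute each token's class likelihoods before the context is processed. It remains open how much data gradient descent needs to find such an embedding.

## References

- Amin, Gruver, and Wilson (2025). Why masking diffusion works: Condition on the jump schedule for improved discrete diffusion.
- Austin, Johnson, Ho, Tarlow, and van den Berg (2021). Structured denoising diffusion models in discrete state-spaces. NeurIPS.
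- Babai, Gál, Kimmel, and Lokam (2003). Communication complexity of simultaneous messages. SIAM J. Comput.
- Blunda, Farghly, Şimşekli, and Durmus (2026). Discrete diffusion models are minimax optimal under sparsity. arXiv:2610.19020.
- Brown, Della Pietra, deSouza, Lai, and Mercer (1992). Class-based n-gram models of natural language. Comput. Linguist.
- Chen and Wang (2026). Parallelism, critical windows, and separations among diffusion language models. arXiv:2609.20539.
- Cho and Wu (2026). Minimax optimality of score-entropy discrete diffusion. arXiv:2608.20635.
- Cuff (2013). Distributed channel synthesis. IEEE Trans. Inf. Theory.
- Jacot, Gabriel, and Hongler (2018). Neural tangent kernel. NeurIPS.
- Kamath, Montasser, and Srebro (2020). Approximate is good enough: Probabilistic variants of dimensional and margin complexity. COLT.
- Kumar and Deb (2026). Sample complexity bounds for categorical Markov random fields via discrete diffusions. arXiv:2610.02128.
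- Lou, Meng, and Ermon (2024). Discrete diffusion modeling by estimating the ratios of the data distribution. ICML.
- Massart (2000). Some applications of concentration inequalities to statistics. Ann. Fac. Sci. Toulouse.
- Montanari and Vu (2025). Computational bottlenecks for denoising diffusions. arXiv:2503.08028.
- Ou et al. (2025). Your absorbing discrete diffusion secretly models the conditional distributions of clean data. ICLR.
- Sahoo et al. (2024). Simple and effective masked diffusion language models. NeurIPS.
- Sherstov (2011). The pattern matrix method. SIAM J. Comput.
- Wu and Cai (2026). Transformer-based masked diffusion models provably learn distributions with latent structure. arXiv:2610.12544.
- Wyner (1975). The common information of two dependent random variables. IEEE Trans. Inf. Theory.
- Yoon and Chakraborty (2026). Uniform discrete diffusion models are minimax optimal for estimating distributions with small effective support size. arXiv:2610.07655.
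- Zhang, Fu, Yang, Wang, Zhao, and Chen (2026). Generalization bounds for discrete diffusion: Statistical advantage of masking. ICML.

## A. Deferred Proofs for Section 2

### A.1. Proof of Lemma 2.2

Reachability does not change with $t>0$, so neither does the kind of a state. A blank state can jump only to a blank state. A state revealing $x$ can jump only to a blank state or to another state revealing $x$. For a jump between states of the same kind, the true score is a ratio of entries of $W_t$.

If $a$ reveals $x$ and $b$ is blank, the true score is $\frac{W_t(a\mid x)}{W_t(b\mid x)}P(X^i=x\mid X^S)$. Moreover, the event $X_t^i=b$ is independent of the context. Since $\psi$ is homogeneous, this jump contributes

$$
Q_t(b,a)\,W_t(a\mid x)\ \mathbb E\,\psi\big(\widehat P_i(x\mid X^S),P(X^i=x\mid X^S)\big)
$$

to (1). Let $1-\alpha_t$ be the total probability of the blank states, which is the same for all $x$. For each $x$, the weights $Q_t(b,a)W_t(a\mid x)$ sum to $-\dot\alpha_t$. Summing $\psi$ over $x$ gives the KL divergence. Finally, $\alpha_t$ decreases from $1$ to $0$. ∎

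### A.2. Proof of Lemma 2.3

Both $p_t$ and $\pi_t=\bigotimes_ip_t^i$ solve the forward equation, and their supports are constant for $t>0$. Put $\rho=p_t/\pi_t$. Summing over one-token jumps $x\to y$ with rate $Q$,

$$
\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(p_t\|\pi_t)=\sum_{x\to y}Q\Big[p_t(x)\log\frac{\rho(y)}{\rho(x)}-\pi_t(x)\big(\rho(y)-\rho(x)\big)\Big]=-\sum_{x\to y}Q\,p_t(y)\,\psi(\bar s_t,s_t^\star).
$$

Terms with $p_t(y)=0$ vanish, because then $p_t(x)=0$ as well. The right side is $-\mathcal L_t(\bar s)$. ∎

## B. Deferred Lemma and Proof for Section 3.1

**Lemma B.1.** *Let $(Z,Y)$ have a support of size $m$. Suppose that, given $Z=z$, the label $Y$ lies in a known set of size $K_z\le K$. From the counts in $n$ samples, form*

$$
\widehat P(y\mid z)=\frac{n_{z,y}+1/K_z}{n_z+1}.
$$

*Then $\mathbb E\,\mathrm{KL}(P(\cdot\mid Z)\|\widehat P(\cdot\mid Z))\le m(2+\log K)/n$.*

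*Proof.* A variable $B\sim\mathrm{Bin}(j,p)$ satisfies $\mathbb E\frac1{B+1}\le\frac1{(j+1)p}$. Condition on $n_z$, and let $p=P(y\mid z)>0$. Write

$$
\log\frac p{\widehat P(y\mid z)}=\log\frac{p\,(n_z+1)}{n_{z,y}+1}+\log\frac{n_{z,y}+1}{n_{z,y}+1/K_z}.
$$

The first term has nonpositive mean by Jensen's inequality. The second is at most $(2+\log K)/(n_{z,y}+1)$. Each valid $y$ therefore adds at most $(2+\log K)/(n_z+1)$ to the expected divergence at $z$. To finish, use $P(z)\,\mathbb E\frac1{n_z+1}\le\frac1n$ and sum over the support. ∎

**Proof of Theorem 3.1.** By (2),

$$
P(X^i=x\mid X^S)=\mu\big(G^i=\mathrm{cl}(x)\mid G^S\big)\,\theta_i(x\mid\mathrm{cl}(x)).
$$

For (i), replace $\theta_i$ by the estimator of Lemma B.1 for the pair $(G^i,X^i)$, whose support has size at most $k$. Lemma 2.2 gives the risk bound. The score is linear in the $dK$ estimated probabilities, and one more feature carries the scores that do not depend on the data.

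To obtain a frozen-feature model, store the counts in $w$. Let the backbone output the grammar factor, rounded up to a multiple of $1/(dqn)$. Since $\partial_s\psi\le1$, rounding adds at most $1/n$ to the risk.

For (ii), also estimate the grammar factor, by applying Lemma B.1 to $(G^S,G^i)$ for each $i$ and $S$. This pair has at most $|\mathrm{supp}\,\mu|$ values, and the two errors add by the chain rule. The denoiser is a table indexed by $(i,x,S,G^S)$, which has $dK(q+1)^{d-1}$ entries. ∎

## C. Deferred Lemmas and Proofs for Section 3.2

### C.1. A Random Grammar

Fix $\eta>0$, identify the classes with $\mathbb Z_q$, and put $M=\lceil e^{d(I_0+3\eta)}\rceil$. Draw $M$ independent uniform words in $\mathbb Z_q^d$. The grammar $\mu$ picks one of them uniformly and adds the same uniform element of $\mathbb Z_q$ to every coordinate. It has three properties:

- each $G^i$ is uniform;
- $H(G)\le\log(qM)$;
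- given $G^i=v$, the word $G^{-i}$ is uniform on a list of $M$ independent uniform words.

Let $\theta_1,\dots,\theta_d$ be independent copies of $\vartheta$. The noisy tokens are independent given $G$, so for fixed $\mu$ and $\theta$,

$$
\mathrm{TC}(p_t)=\sum_iI(G^i;X_t^i)-I(G;X_t).
$$

Choose $T>\tau$ so large that $I(G^i;X_T^i)\le\eta$ for every lexicon. Lemma 2.3 gives, for every realization of $\mu$,

$$
\mathbb E_\theta\int_\tau^T\mathcal L_t(\bar s)\,\mathrm dt\ge d\,(I_1-I_0-4\eta)-\log(2q).\tag{3}
$$

It remains to show that the learner hardly improves on $\bar s$ during $[\tau,T]$.

### C.2. Frozen Features Cannot Detect the Grammar

Fix $t\ge\tau$ and $i$. Let $U_\vartheta(b\mid v)=\sum_x\vartheta(x\mid v)W_t(b\mid x)$. In this subsection $\theta=(\theta_j)_{j\ne i}$ and $U_\theta(z\mid g)=\prod_{j\ne i}U_{\theta_j}(z^j\mid g^j)$. For independent uniform words $g,g_1,\dots,g_M\in\mathbb Z_q^{d-1}$, put

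$$
\widehat p_\theta=\frac1M\sum_{l=1}^MU_\theta(\cdot\mid g_l),\qquad\pi_\theta=\mathbb E_gU_\theta(\cdot\mid g).
$$

**Lemma C.1.** *Let $N\le e^{\eta d}$, and let $F$ be a fixed function with values in $[-1,1]$. Then*

$$
\mathbb E_{g_1,\dots,g_M}\max_{w,\phi}\Big|\mathbb E_\theta\sum_z\big(\widehat p_\theta(z)-\pi_\theta(z)\big)F\big(w(\theta),\phi(z),z\big)\Big|\le\delta_d:=\frac{2q}{\eta^2d}+13e^{-\eta d/2},
$$

*where the maximum is over all maps $w$ and $\phi$ into $\{0,1\}^N$.*

*Proof.* Let $\bar U=\mathbb E_\theta U_\theta$ and $\bar\pi=\mathbb E_g\bar U(\cdot\mid g)$. Factor

$$
U_\theta(z\mid g)=\bar\pi(z)\,\rho(g,z)\,\Lambda(\theta,g,z),\qquad\rho=\bar U/\bar\pi,\qquad\Lambda=U_\theta/\bar U,
$$

with $\Lambda=1$ where $\bar U=0$. Put $\Gamma=e^{d(I_0+\eta)}$. Then $\mathbb E_\theta\Lambda=1$ and $\Lambda\le\lambda^d\le\Gamma$.

*Truncation.* When $z\sim\bar U(\cdot\mid g)$, the variable $\log\rho$ is a sum of $d-1$ independent terms $\log(q\,\mathbb P(g^j\mid z^j))$. Each has mean at most $I_0$, by data processing. Each has variance at most $q\max_{x\in[0,1]}x\log^2x\le q$. By Chebyshev's inequality, $\mathbb P(\rho>\Gamma)\le q/(\eta^2d)$. Replacing $\rho$ by $\widetilde\rho=\rho\,\mathbb 1(\rho\le\Gamma)$ in both $\widehat p_\theta$ and $\pi_\theta$ thus changes the left side by at most $2q/(\eta^2d)$.

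*Subsampling.* Let $m=\lceil\Gamma\rceil$. Independently of the words, draw lexicons $\theta^{(1)},\dots,\theta^{(m)}$ and contexts $z_1,\dots,z_m\sim\bar\pi$. As $w$ and $\phi$ vary, the array $F_{jj'}=F(w(\theta^{(j)}),\phi(z_{j'}),z_{j'})$ takes at most $2^{2mN}$ values. Each array defines a function

$$
f(g)=\frac1{m^2}\sum_{j,j'}\widetilde\rho(g,z_{j'})\,\Lambda(\theta^{(j)},g,z_{j'})\,F_{jj'}.
$$

For fixed words and fixed $w,\phi$, the mean of $\frac1M\sum_lf(g_l)-\mathbb E_gf$ over the subsample equals the truncated quantity inside the absolute value. By Jensen's inequality, it suffices to bound $\mathbb E\max_f|\frac1M\sum_lf(g_l)-\mathbb E_gf|$.

*A finite class.* All these functions are dominated in absolute value by the function $\bar f$ obtained from $F_{jj'}\equiv1$. Expand $\bar f^2$. Averaging a product of two factors $\Lambda$ over the lexicons gives $1$ if their lexicon indices differ, and at most $\Gamma$ otherwise. Averaging a product of two factors $\widetilde\rho$ over the contexts gives at most $1$ if their indices differ, and at most $\Gamma$ otherwise. Hence $\mathbb E\bar f^2\le(1+\Gamma/m)^2\le4$.

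Apply Lemma F.1 conditionally on the subsample. This gives the bound

$$
2\sqrt{\frac{8(2mN+1)\log2}M}\le9\sqrt{\frac{mN}M}\le13e^{-\eta d/2}.\qquad∎
$$

### C.3. Proof of Proposition 3.2

If $Q_t(b,a)>0$, then $b$ is reachable from every token that reaches $a$. By compactness there is $R\ge1$ such that $W_t(a\mid x)\le RW_t(b\mid x)$ for all such pairs, all $x$, and all $t\in[\tau,T]$. In particular, $s_t^\star\le R$.

For $\zeta\in(0,1)$, let $\widetilde s$ be the model's score clipped to $[\zeta,R]$. Clipping from above cannot increase $\psi$, and clipping from below increases it by at most $\zeta$.

Fix $t,i,a,b$ and $\theta_i$ with $Q_t(b,a)p_t^i(b)>0$. Let $p^v$ be the law of $X_t^{-i}$ given $G^i=v$, and put

$$
\beta_v=\frac{U_{\theta_i}(b\mid v)}{q\,p_t^i(b)},\qquad\beta_v'=\frac{U_{\theta_i}(a\mid v)}{q\,p_t^i(b)} .
$$

These numbers do not depend on the grammar. They satisfy $\sum_v\beta_v=1$, $\sum_v\beta'_v=\bar s$ and $\beta'_v\le R\beta_v$. From (1),

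$$
\Psi(\widetilde s)-\Psi(\bar s)=\sum_v\sum_zp^v(z)\big[\beta_v\widetilde s(z)-\beta_v'\log\widetilde s(z)\big]-(\bar s-\bar s\log\bar s).
$$

If every $p^v$ is replaced by $\pi_\theta$, the right side is nonnegative, because $s-\bar s\log s$ is minimized at $s=\bar s$. The bracket is a fixed function of the weights, the features and $z$. It is bounded by $\beta_vR'$, where $R'=R(1+\log(R/\zeta))$. Each $p^v$ has the form $\widehat p_\theta$. Lemma C.1 therefore gives

$$
\mathbb E\,\Psi(s)\ge\mathbb E\,\Psi(\bar s)-\zeta-R'\delta_d .
$$

This holds however the backbone depends on $\mu$, and however the weights depend on $(\mu,\theta)$.

Let $\bar Q=\max_{t\le T,\,b}\sum_{a\ne b}Q_t(b,a)$. Summing in (1), integrating over $[\tau,T]$ and using (3), we obtain

$$
\mathbb E_{\mu,\theta}\,\mathcal R\ge d\,(I_1-I_0-4\eta)-\log(2q)-dT\bar Q\,(\zeta+R'\delta_d).
$$

Take $c=\eta=\epsilon/6$. Choose $\zeta$ with $T\bar Q\zeta\le\eta$, and then take $d$ large. The right side is at least $(I_1-I_0-\epsilon)d$.

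Apply this with the best backbone for each $\mu$ and the best weights for each $(\mu,\theta)$. Some grammar then satisfies the bound on average over $\theta$, for every backbone. Each backbone consequently has a lexicon on which the bound holds. ∎

### C.4. Proof of Theorem 3.3

There are $\tau>0$ and a state $b$ such that $\omega(x)=W_\tau(b\mid x)$ is nonconstant and is positive at two or more tokens.

We claim that some $x_0$ with $\omega(x_0)>0$ leaves $\omega$ nonconstant on $[K]\setminus\{x_0\}$. Try any $x_0$ with $\omega(x_0)>0$. If $\omega$ is constant on the other tokens, that constant is positive and differs from $\omega(x_0)$. Since $K\ge3$, any of those tokens then works instead.

Let the two classes be $\{x_0\}$ and its complement. Choose $x_1,x_2$ in the complement with $\omega(x_1)\ne\omega(x_2)$. Choose a distribution $\bar\vartheta$ with full support on the complement such that $\sum_x\bar\vartheta(x)\omega(x)\ne\omega(x_0)$. This makes $I_0>0$.

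Let $\vartheta=\bar\vartheta\pm\zeta(\delta_{x_1}-\delta_{x_2})$ with a uniform sign. The value of $I_0$ does not depend on $\zeta$, so $\log\lambda\le I_0$ for small $\zeta>0$. Given $Y=b$ and $\vartheta$, the first class has probability

$$
\frac{\omega(x_0)}{\omega(x_0)+\sum_x\vartheta(x)\omega(x)},
$$

which depends on the sign. Hence $I_1-I_0=I(G_0;\vartheta\mid Y)>0$. Apply Proposition 3.2 with $\epsilon=\gamma=(I_1-I_0)/2$. ∎

## D. Deferred Lemmas and Proofs for Section 3.3

### D.1. From Kernel Machines to Low-Degree Functions

The span available to a kernel machine depends on the data. The first lemma removes this dependence.

**Lemma D.1.** *Suppose that all data distributions in a family satisfy $P\le AP^\circ$ for one distribution $P^\circ$. For a kernel machine with budget $N$ under the uniform process, there is a random subspace $\mathcal H_1$ of dimension at most $3Ad^2KN^2$ whose law does not depend on $P$. It can be coupled with training so that it contains every $w_t$ with probability at least $1-e^{-d}$.*

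*Proof.* At most $N$ clean samples are corrupted. For each of them, draw $J=\lceil ANd\rceil$ candidates from $P^\circ$, and corrupt every candidate as prescribed for that sample. Let $\mathcal H_1$ be spanned by $\mathcal H_0$ and all the resulting features. Its dimension is at most $N+dK\cdot NJ\le3Ad^2KN^2$.

Accept a candidate $x$ with probability $P(x)/(AP^\circ(x))$, and train on the first accepted candidate. If none is accepted, draw a fresh sample from $P$. The training set has the correct law, and a fresh draw is needed with probability at most $Ne^{-Nd}\le e^{-d}$. ∎

For a function $F(v,e)$ with $e\in\mathbb Z_h^m$, expand in the characters $\chi_\omega(e)$. Write $F^{\le r}$ for the terms in which $\omega$ has at most $r$ nonzero coordinates, and put $F^{>r}=F-F^{\le r}$.

Let $\xi_1,\dots,\xi_m:[L]\to\mathbb Z_h$ be independent uniformly random functions. For $\ell\in[L]^m$, put $\xi(\ell)=(\xi_j(\ell_j))_{j\le m}$.

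**Lemma D.2.** *Let $\nu$ be a law of $(v,e)$ with full support on a finite set, and suppose that $A^{-1}\le h^m\nu(e\mid v)\le A$. Let $\mathbb P_\xi$ be the law of $(v,\ell,e+\xi(\ell))$, where $\ell$ is uniform and independent of $(v,e)$. Let $\mathcal V$ be a space of real functions of dimension at most $D$ that does not depend on $\xi$.*

*For each $\zeta\in(0,1)$ there are a set $\Omega$ and a function $\Xi(\xi)\ge0$ with*

$$
\mathbb P_\xi(\Omega^c)\le\zeta\ \text{ for all }\xi,\qquad\mathbb E\,\Xi\le A^3D^2\zeta^{-1}L^{-r/2},
$$

*such that, for every $f\in\mathcal V$, the average $F(v,e)=\mathbb E_\ell\,(f\mathbb 1_\Omega)(v,\ell,e+\xi(\ell))$ satisfies*

$$
\mathbb E_\nu|F^{>r}|\le\Xi\,\|f\|_{L^1(\mathbb P_\xi)}.
$$

*Proof.* Let $\mathbb P_0$ draw $v$ from $\nu$ and the other two components uniformly. Then $A^{-1}\le\mathbb P_\xi/\mathbb P_0\le A$.

Take an Auerbach basis $(f_j)$ of $\mathcal V$ in $L^1(\mathbb P_0)$, as in Lemma F.3. Every coefficient of $f$ in this basis is at most $A\|f\|_{L^1(\mathbb P_\xi)}$ in absolute value. Put $\Omega=\{\sum_j|f_j|\le AD/\zeta\}$. Markov's inequality gives $\mathbb P_\xi(\Omega^c)\le\zeta$. Moreover, $\|f_j\mathbb 1_\Omega\|^2_{L^2(\mathbb P_0)}\le AD/\zeta$.

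Let $F_j$ be the average associated with $f_j$. Let $\varphi_\omega(v,\ell)$ be the Fourier coefficients of $f_j\mathbb 1_\Omega$ in its last argument. Then

$$
\widehat F_j(v,\omega)=\mathbb E_\ell\,\varphi_\omega(v,\ell)\chi_\omega(\xi(\ell)).
$$

Let $S$ be the support of $\omega$. The mean of $\chi_\omega(\xi(\ell))\overline{\chi_\omega(\xi(\ell'))}$ over $\xi$ is $\mathbb 1(\ell_S=\ell'_S)$. Hence

$$
\mathbb E_\xi|\widehat F_j(v,\omega)|^2=L^{-|S|}\,\mathbb E\big|\mathbb E[\varphi_\omega\mid\ell_S]\big|^2\le L^{-|S|}\,\mathbb E_\ell|\varphi_\omega|^2 .
$$

By Parseval's identity and Cauchy–Schwarz, $\mathbb E_\xi\mathbb E_\nu|F_j^{>r}|\le A\sqrt{L^{-r}AD/\zeta}$. Take $\Xi=A\sum_j\mathbb E_\nu|F_j^{>r}|$. ∎

### D.2. Proof of Theorem 3.4

**Step 1: the lexicons.** Write $K=qLh$, and identify tokens with triples $(v,\ell,u)\in\mathbb Z_q\times[L]\times\mathbb Z_h$, where $v$ is the class. For each position $j$, draw a uniformly random function $\xi_j:[L]\to\mathbb Z_h$. Let $\theta_j(\cdot\mid v)$ be uniform on the tokens $(v,\ell,\xi_j(\ell))$, so that $k=K/h$.

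Describe a noisy token by its class $V$, its index $\ell$ and its *offset* $E=u-\xi_j(\ell)$. With probability $\alpha_t$ we have $(V,E)=(G^j,0)$, and otherwise $(V,E)$ is uniform. This law does not involve $\xi$. The index is uniform and independent of the rest.

Take $\tau=\log2$. Let $J_q(\alpha)$ be the mutual information across a channel that keeps a uniform $q$-ary symbol with probability $\alpha$ and otherwise redraws it. As $q\to\infty$,

$$
J_q(\alpha)=\alpha\log q-H_2(\alpha)+o(1),
$$

where $H_2$ is binary entropy. A token with a nonzero offset carries no information, so

$$
I_0=J_q(\tfrac12),\qquad I_1=\tfrac{h+1}{2h}J_q\big(\tfrac h{h+1}\big),\qquad\lim_{q\to\infty}(I_1-I_0)=\log2-\tfrac{h+1}{2h}H_2\big(\tfrac1{h+1}\big).
$$

Choose $h$ and then $q$ so that $I_1-I_0\ge\log2-\epsilon/2$. Put $\eta=\epsilon/10$, and use the random grammar of Appendix C.1. Since $I(G^i;X_T^i)\le e^{-T}\log q$, the time $T$ can be chosen independently of $K$. Below, $C$ denotes constants that depend only on $\epsilon$.

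**Step 2: a few offsets reveal almost nothing.** Put

$$
c_0=\min\Big\{\eta,\frac{2\eta^2}{\log^2(q+1)}\Big\},\qquad r=\lfloor\gamma d\rfloor,\qquad B=\binom d{\le r+1}(2qh)^{r+1}.
$$

Choose $\gamma>0$ so small that $B^3\le e^{c_0d/2}$ for large $d$.

For $|S|\le r+1$, consider the channel $G\mapsto(G^S,V_\tau^{S^c})$. Under a uniform input its output is uniform. Its log density ratio is $|S|\log q$ plus at most $d$ independent terms, each with mean $I_0$ and a range of length $\log(q+1)$.

The grammar is an average of $q$ shifted lists of independent uniform words. Apply Lemma F.2 to each list, with threshold $q^{r+1}e^{d(I_0+\eta)}$, and use Hoeffding's inequality. The expected total variation distance of $(G^S,V_\tau^{S^c})$ from uniform is at most $2q^{r+1}e^{-c_0d}$.

Summing over $S$, we can fix a grammar for which all these distances are at most $\delta=Be^{-c_0d}$. By data processing, the same holds at every $t\ge\tau$.

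**Step 3: low-degree functions do not improve on the unigram score.** Fix $t\in[\tau,T]$, $i$, $a$, $b$ and $\xi_i$. From now on, $V$ and $E$ denote the classes and offsets at the positions other than $i$. Let $\nu=\nu_b$ be their law given $X_t^i=b$, and define $\nu_a$ likewise. Both $s^\star$ and $\bar s$ lie in $[1/R,R]$, where $R=1+qh$. Moreover, $s^\star$ is a function of $(V,E)$.

Let $\bar f=\sigma^{-1}(\bar s)$, and let $\Delta$ be the derivative of $f\mapsto\psi(\sigma(f),s^\star)$ at $\bar f$. It equals $\bar s-s^\star$ for the exponential link and $1-s^\star/\bar s$ for the identity. Since $s^\star\nu_b=\bar s\,\nu_a$, the signed measure $\Delta\nu$ is a multiple of $\nu_b-\nu_a$ with coefficient at most $R$.

Suppose that $i\notin S$ and $|S|\le r$. The variables $(G^i,V,E^S)$ can be generated from $G^{S\cup\{i\}}$ and the noisy classes outside $S\cup\{i\}$. If those inputs were exactly uniform, $G^i$ would be independent of $(V,E^S)$. By Step 2, the conditional laws of $(V,E^S)$ given $G^i$ are therefore all within total variation $q\delta$ of one law. Both $\nu_a$ and $\nu_b$ are mixtures over $G^i$. So every character of weight at most $r$ satisfies

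$$
\mathbb E_\nu\big|\mathbb E_\nu[\Delta\chi_\omega(E)\mid V]\big|\le4qR\delta.\tag{4}
$$

Given $G$ and $V$, the offsets have a product law $\varrho$. Each value of each coordinate has probability at least $1/(2qh)$. A function $F$ of degree at most $r$ equals its orthogonal projection under $\varrho$ onto sums of functions of at most $r$ coordinates:

$$
F(e')=\mathbb E_{e\sim\varrho}\Big[F(e)\sum_{|S|\le r}\prod_{j\in S}\Big(\frac{\mathbb 1(e_j=e_j')}{\varrho_j(e'_j)}-1\Big)\Big].
$$

Hence $\|F\|_\infty\le B\,\mathbb E_\varrho|F|$. After averaging over $G$, every Fourier coefficient of $F(v,\cdot)$ is at most $B\,\mathbb E_\nu[\,|F|\mid V=v]$ in modulus.

Define

$$
\beta(v)=B\sum_{\omega}\big|\mathbb E_\nu[\Delta\chi_\omega\mid V=v]\big|,
$$

where the sum is over the at most $B$ characters of weight at most $r$. By (4), $\mathbb E_\nu\beta\le\delta_1^2$, where $\delta_1^2=4qRe^{-c_0d/2}$. The set $\mathcal G=\{\beta\le\delta_1\}$ thus has $\nu(\mathcal G^c)\le\delta_1$. For every function $F$,

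$$
\big|\mathbb E_\nu\mathbb 1_{\mathcal G}\Delta F\big|\le\delta_1\mathbb E_\nu|F^{\le r}|+C\,\mathbb E_\nu|F^{>r}|\le\delta_1\mathbb E_\nu|F|+C\,\mathbb E_\nu|F^{>r}|.\tag{5}
$$

**Step 4: the kernel machine.** Put $A=(2qh)^d$. The data distribution is at most $A$ times the uniform distribution, so Lemma D.1 applies. Condition on $\mathcal H_1$, which is independent of $\xi$. Apply Lemma D.2 with $m=d-1$, $\zeta=1/d$, and

$$
\mathcal V=\{z\mapsto\langle w,\phi_t(i,a,b,z)\rangle:w\in\mathcal H_1\}.
$$

Set $c=\gamma/16$. For $N\le K^{cd}$ we get $\mathbb E\,\Xi\le C^dK^{3-\gamma d/4}$. This is at most $2^{-d}$ once $d\ge24/\gamma$ and $K$ is large.

Suppose that $f\in\mathcal V$ defines a score with $\Psi(\sigma(f))\le\Psi(\bar s)$. Since $\Psi(\bar s)\le C$, Lemma F.4 gives $\|f\|_{L^1(\mathbb P_\xi)}\le C$. Discard the nonnegative loss outside $\mathcal G\cap\Omega$, and use convexity on that set. With $F$ as in Lemma D.2,

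$$
\begin{aligned}
\Psi(\sigma(f))&\ge\mathbb E\,\mathbb 1_{\mathcal G}\mathbb 1_\Omega\big[\psi(\bar s,s^\star)+\Delta\,(f-\bar f)\big]\\
&\ge\Psi(\bar s)-C(\delta_1+\zeta)+\mathbb E_\nu\mathbb 1_{\mathcal G}\Delta F\\
&\ge\Psi(\bar s)-C(\delta_1+\zeta+\Xi).
\end{aligned}
$$

The last line uses (5) and Lemma D.2. The final inequality is trivial for all other scores in $\mathcal V$. Failure of the coupling in Lemma D.1 costs at most $Ce^{-d}$ in expectation. Thus the machine satisfies $\mathbb E\Psi(s)\ge\Psi(\bar s)-C/d$.

For each $i$, the weights in (1) sum to at most one. Integrating over $[\tau,T]$ and using (3), we obtain

$$
\mathbb E\mathcal R\ge d\,(I_1-I_0-4\eta)-C\ge(\log2-\epsilon)\,d
$$

for large $d$. This is an average over $\xi$, so some lexicon attains it. ∎

## E. Deferred Proofs for Section 4

### E.1. Proof of Theorem 4.1

By the Markov property, $P(X^i\mid X^S)$ depends only on the nearest revealed token on each side of $i$, when one exists. For each $i$ and each choice of these neighboring positions, use Lemma B.1 to estimate the conditional law of $X^i$. The joint support has size at most $K^3$, so Lemma 2.2 gives the bound. The denoiser is a table with at most $d\cdot(dK)^2\cdot K$ entries. ∎

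### E.2. Proof of Theorem 4.2

**The chains.** Write tokens as $(\ell,u)\in[L]\times\mathbb Z_2$, where $L=K/2$. Let $m$ be the least integer with $m\ge10+16\log_K(dN)$ that is odd if $\sigma=\exp$ and even if $\sigma$ is the identity. The hypothesis gives $m+1\le d$.

Form as many consecutive blocks of length $m+1$ as possible. They cover at least $d/2$ positions. The remaining tokens are independent and uniform. For each block, draw an independent fair bit $g$. At each position $j$ of the block, output $(\ell_j,g+\xi_j(\ell_j))$ with $\ell_j$ uniform.

For fixed $\xi$, each token in a block determines $g$. The sequence is therefore a Markov chain, and its marginals are uniform. We draw the functions $\xi_j$ uniformly at random.

**The true score has full degree.** Encode noisy offsets as signs $e_j$, and put $\tanh\kappa=\alpha_t$. The offsets in a block have probability proportional to $\cosh(\kappa\sum_je_j)$. We use only the fixed time interval on which $\kappa\in[2,3]$.

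Fix a position $i$ in a block. Condition on $\xi_i$ and on the functions of the other blocks. Take $b$ with offset $+1$ and $a$ with offset $-1$. Such pairs have total weight $1/4$ in (1). If $Z$ is the sum of the other $m$ offsets in the block, then

$$
s^\star=\frac{\cosh\kappa(Z-1)}{\cosh\kappa(Z+1)}\in[e^{-2\kappa},e^{2\kappa}].
$$

Let $f^\star=\sigma^{-1}(s^\star)$, and let $f_j^\star$ be its value at $Z=2j-m$. This sequence is decreasing. Up to sign, the top Fourier coefficient of $f^\star$ is

$$
2^{-m}\sum_{j=0}^{m-1}(-1)^j\binom{m-1}j\big(f_j^\star-f_{j+1}^\star\big).
$$

For each link, one step dominates this sum.

- For the exponential link, the step from $Z=-1$ to $Z=1$ has size $2\log\cosh2\kappa\ge4\kappa-2\log2$. All steps sum to at most $4\kappa$.
- For the identity link, the step from $Z=-2$ to $Z=0$ has size $2\cosh2\kappa-2\ge e^{2\kappa}-2$. All steps sum to at most $e^{2\kappa}$.

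In both cases this step carries a largest binomial coefficient, and it exceeds the sum of the other steps by at least $1$. The top coefficient thus has magnitude at least $2^{-m}$.

**The learned score does not.** Put $A=(1-\tanh3)^{-m}$. Apply Lemma D.1 with $P^\circ$ uniform on this block and equal to the data law elsewhere. The density ratio is at most $2^m\le A$.

Next apply Lemma D.2 to the functions given by $\mathcal H_1$. Take $h=2$ and $r=m-1$, and let $v$ consist of the noisy tokens outside the block. Let $f\in\mathcal V$ have loss $\Psi\le1$. By Lemma F.4, $\mathbb E|f-f^\star|\le C\sqrt\Psi$ and $\mathbb E|f|\le C$.

The modulus of the top coefficient of $F(v,\cdot)$ is $|F^{>r}|$. Comparing it with the top coefficient of $f^\star$ gives

$$
2^{-m}\le A\,\mathbb E_\nu|F-f^\star|+\mathbb E_\nu|F^{>r}|\le C_1A\big(\sqrt\Psi+\zeta\big)+C_1\Xi\tag{6}
$$

for an absolute constant $C_1\ge1$.

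Take $\zeta=2^{-m}/(4C_1A)$. By the choice of $m$,

$$
4C_12^m\,\mathbb E\,\Xi\le C_2^m(dN)^4K^{5/2-m/2}\le\big(C_2K^{-1/4}\big)^m\le\tfrac14
$$

for an absolute constant $C_2$ and all $K\ge K_0$. With probability at least $1/2$, we therefore have $C_1\Xi\le2^{-m}/4$ and the coupling of Lemma D.1 succeeds. On that event, (6) forces $\Psi\ge(2^{m+1}C_1A)^{-2}$. The same bound is trivial if $\Psi>1$.

Sum over the positions and the pairs $(a,b)$, and integrate over the chosen times. This gives $\mathbb E\mathcal R\ge d\,C_3^{-m}$ for an absolute constant $C_3$. Since $m\le12+16\log_K(dN)$, some $\xi$ satisfies the stated bound. ∎

## F. Auxiliary Lemmas

The first three lemmas are classical.

**Lemma F.1** (symmetrization and the finite class lemma; Massart, 2000). *Let $\mathcal F$ be a finite class of functions with $|f|\le\bar f$, and let $g_1,\dots,g_M$ be i.i.d. Then*

$$
\mathbb E\max_{f\in\mathcal F}\Big|\frac1M\sum_lf(g_l)-\mathbb Ef\Big|\le2\sqrt{\frac{2\log(2|\mathcal F|)\,\mathbb E\bar f^2}M}.
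$$

**Lemma F.2** (soft covering; see Cuff, 2013). *Let a channel $U$ with random input $g$ have output law $\pi$, and put $\rho(g,z)=U(z\mid g)/\pi(z)$. For independent copies $g_1,\dots,g_M$ of $g$ and any $\Gamma>0$,*

$$
\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_lU(\cdot\mid g_l),\ \pi\Big)\le\mathbb P(\rho>\Gamma)+\frac12\sqrt{\frac\Gamma M},
$$

*where the probability is under the joint law of input and output.*

**Lemma F.3** (Auerbach). *Every finite-dimensional normed space has a basis of unit vectors in which each coefficient of a vector $f$ is at most $\|f\|$ in absolute value.*

**Lemma F.4.** *Let $\sigma$ be the identity or the exponential. Let $s^\star\in[1/R,R]$ with $R\ge1$, and put $f^\star=\sigma^{-1}(s^\star)$. Then $f\mapsto\psi(\sigma(f),s^\star)$ is convex on its domain, and*

$$
\psi(\sigma(f),s^\star)\ge c_R\min\{|f-f^\star|^2,\ |f-f^\star|\}
$$

*for a constant $c_R>0$ that depends only on $R$.*

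*Proof.* The function and its derivative vanish at $f^\star$. Its second derivative is $s^\star/f^2$ or $e^f$. This is positive everywhere, and it is bounded below in terms of $R$ when $|f-f^\star|\le1/(2R)$. That gives the quadratic bound on this interval, and convexity gives linear growth outside it. ∎
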